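# Risk-Aware Reinforcement Learning with the Best Possible Kernel: A Rank Threshold and Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam et al. (2023) analyze risk-aware reinforcement learning (RL) under a closure assumption: one ball of a reproducing kernel Hilbert space (RKHS) contains every Bellman backup. We study how far this assumption reaches when the kernel can be chosen freely. We consider Markov decision processes (MDPs) whose transitions and rewards mix $d$ components with known weights.

For a spectral risk measure whose distortion is regular at the endpoints, a suitable bounded kernel exists if and only if the distortion lies locally in the Besov space $B^{(d-1)/2}_{2,1}$. For conditional and entropic value-at-risk (CVaR and EVaR), an explicit MDP admits such a kernel exactly when $d\le3$.

For CVaR with fixed $d$, horizon, and risk level, closure up to error $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-\max\{2(d-1)/3,\,d-2\}})$ features. If also $d\ge5$ and transitions are known, the best regret guarantee that approximate closure alone implies for finite two-action MDPs is $\Theta(T^{(d-3)/(d-2)})$. In contrast, using the mixture structure directly gives bounded regret.

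## 1 Introduction

Risk-aware RL replaces the expectation in the Bellman equation by a risk measure, so that the agent accounts for rare bad outcomes (Ruszczyński, 2010). On a continuous state space, the resulting value functions must be approximated. Lam et al. (2023) do this with kernel regression, and state a regret bound for coherent risk measures in terms of the kernel's information gain. Their Assumption 1 requires all risk-aware Bellman backups to lie in one RKHS ball.

In risk-neutral RL, this assumption is justified by linear MDPs, which satisfy it with a linear kernel (Jin et al., 2020; Yang et al., 2020). Risk aversion makes the backups non-linear, and a richer kernel is the natural remedy. *Can some kernel absorb this non-linearity?* We show that the answer depends on the rank of the MDP and the smoothness of the risk measure. For CVaR and EVaR, the two coherent measures in the experiments of Lam et al., no bounded kernel works at rank four.

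One can still allow an approximation error, tune the kernel to the number of episodes, and replace the algorithm. *What is the best guarantee these changes can give?* Answering this requires a lower bound that holds for all kernels and all learners. Our contributions are as follows:

- For spectral risk measures with endpoint regularity, we give a necessary and sufficient condition for closure at each rank (Theorem 1). Necessity extends to non-spectral measures, including the borderline case of EVaR.
- For CVaR at fixed rank, we find the number of features needed for uniform Bellman error $\varepsilon$, up to logarithms (Theorem 2). The exponent changes form at rank four.
- For CVaR, we lower bound the regret guarantee obtainable from any kernel, for every simulator budget (Theorem 3). With known transitions and rank at least five, we match it up to a constant.

### 1.1 Related Work

Lower bounds for nested CVaR are available for tabular MDPs (Du et al., 2023; Deng et al., 2025). With function approximation, Chen et al. (2024) impose structure on the transition model, and Ruszczyński & Zhang (2026) impose a linear structure on the risk evaluation. Hu & Simchi-Levi (2026) obtain minimax regret exponents for a given Sobolev kernel in risk-neutral RL. We instead fix a simple MDP and optimize over the kernel.

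CVaR backups are mixtures of ReLU ridge functions, whose approximation by kernels is well studied (Bach, 2017; Kamath et al., 2020). The closest results are the $L^2$ width bounds of Wu & Long (2022) and Siegel & Xu (2024). They give the lower-bound exponent $2(d-1)/3$, and the failure of exact closure for CVaR can also be derived from the known ReLU spectrum. Theorem 2 shows that the uniform error used in Bellman closure has the strictly larger exponent $d-2$ when $d\ge5$.

Exact closure is also a question about Schur multipliers. Sufficient smoothness conditions go back to Birman & Solomyak (1977), and Parcet et al. (2022) prove necessary smoothness conditions that grow with the dimension. For the family of functions arising here, our two conditions coincide. Other borrowed techniques are credited where we use them.

## 2 Coherent Risk Measures

We maximize rewards, so a coherent risk measure $\rho$ is monotone, super-additive, positively homogeneous, and translation invariant. All our risk measures depend only on the law of their argument. A *profile* of $\rho$ is a function
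$$g(s)=\rho\big(sF_1+(1-s)F_0\big),$$
where $F_0,F_1$ are laws on $[0,1]$.

A *spectral* risk measure has the form
$$\rho(Z)=\int_0^\infty g\big(\mathbb P(Z>t)\big)\,dt\qquad(Z\ge0),\tag{1}$$
where the *distortion* $g$ is continuous, convex, and non-decreasing, with $g(0)=0$ and $g(1)=1$. The distortion is the profile for point masses at $0$ and $1$. Examples are:

- CVaR: $g(s)=(s-1+\alpha)_+/\alpha$, with $\alpha\in(0,1)$.
- Proportional hazard: $g(s)=1-(1-s)^\gamma$, with $\gamma\in(0,1)$.
- Wang: $g(s)=\Phi(\Phi^{-1}(s)-\lambda)$, with $\lambda>0$ and $\Phi$ the normal distribution function.

EVaR is not spectral. It is $\rho(Z)=\inf\{\mathbb E_QZ:\mathrm{KL}(Q\|\mathbb P)\le\log(1/\alpha)\}$, with $\alpha\in(0,1)$.

A distortion is *regular at the endpoints* if, for some $\gamma>0$, both $f(s)=g(s)$ and $f(s)=1-g(1-s)$ are smooth for small $s>0$ and satisfy $s^lf^{(l)}(s)=O(s^\gamma)$ as $s\to0$, for every $l\ge0$.

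**Smoothness.** For $f\in L^2(\mathbb R)$, let $f_0$ be its part with frequencies $|\omega|\le1$, and $f_j$ its part with $2^{j-1}<|\omega|\le2^j$. Then
$$f\in B^s_{2,1}\iff\sum_{j\ge0}2^{js}\|f_j\|_2<\infty.$$
This space is preserved by affine changes of variable and by multiplication with smooth compactly supported functions. A profile is *locally* in $B^s_{2,1}$ if it agrees with a member of the space near each point of $(0,1)$.

## 3 Problem Setting

### 3.1 Bellman Backups and Regret

We use the setting of Lam et al. An MDP has horizon $H\ge2$, finitely many actions, transitions $\mathbb P_h$, and unknown deterministic rewards $r_h\in[0,1]$. For $z=(x,a)$ and measurable $V:\mathcal S\to[0,H]$, the *backup* of $V$ is
$$(\mathbb T_hV)(z)=r_h(z)+\rho(V(x')),\qquad x'\sim\mathbb P_h(\cdot|z).$$
Values satisfy $Q_h^\pi=\mathbb T_hV_{h+1}^\pi$, $V^\pi_h(x)=\sum_a\pi_h(a|x)Q_h^\pi(x,a)$, and $V^\pi_{H+1}=0$.

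In episode $t$, the learner sees an arbitrary initial state $x_1^t$ and follows a policy $\pi_t$. Its regret is $\sum_{t\le T}(V_1^\star-V_1^{\pi_t})(x_1^t)$. It may make $N$ adaptive calls in total to a *weak simulator*, which samples next states and reveals no rewards. By $N=\infty$ we mean that the transitions are known.

### 3.2 The Closure Assumption

**Definition 1.** A *certificate* $\mathsf c=(k,R,\varepsilon)$ consists of a positive semidefinite kernel $k$ on any set $\mathcal U$ with $k(u,u)\le1$, a radius $R>0$, and an error $\varepsilon\ge0$. It *covers* an MDP, with a known labeling $\iota:\mathcal S\times\mathcal A\to\mathcal U$, if every backup is uniformly within $\varepsilon$ of $f\circ\iota$ for some $f$ with $\|f\|_k\le R$. The certificate is *exact* if $\varepsilon=0$.

Assumption 1 of Lam et al. is exact covering with the identity labeling. Finite information gain forces a kernel to be bounded, so $k(u,u)\le1$ is only a normalization. Passing to the kernel $k(\iota(\cdot),\iota(\cdot))$ increases neither the information gain nor the covering numbers in their bound. A guarantee of their form therefore applies to every MDP that the certificate covers.

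### 3.3 Low-Rank MDPs

A *rank-$d$ MDP* has a known map $p:\mathcal S\times\mathcal A\to\Delta_d$ into the probability simplex of $\mathbb R^d$ such that
$$\mathbb P_h(\cdot|z)=\sum_{i=1}^dp_i(z)\mu_{h,i},\qquad r_h(z)=p(z)\cdot\vartheta_h.$$
The probability measures $\mu_{h,i}$ and the vectors $\vartheta_h\in[0,1]^d$ are unknown.

Throughout, $d\ge2$ and $n=d-1$. Unless stated otherwise, constants $c,C>0$ depend only on $d,H,\rho$ and the profile under discussion. They do not depend on the certificate, $T$, or $N$.

## 4 Limits of Kernel Approximation

All our lower bounds start from one rank-$d$ MDP, denoted $\mathcal M_d$. It has states $X=[-1,1]^n$, one action, and rewards equal to $1$. Its components $\mu_1,\dots,\mu_d$ are uniform on $d$ equal slabs partitioning $X$, and
$$p_i(x)=\frac1d+\frac{x_i}{2d^2}\quad(i\le n),\qquad p_d(x)=\frac1d-\frac{x_1+\dots+x_n}{2d^2}.$$
Its transition densities are affine in $x$ and within a factor of two of uniform. We use only its first step, so adding actions or changing later rewards does not affect the lower bounds.

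### 4.1 Main Theoretical Results

**Theorem 1.** *Let $\rho$ be spectral, with distortion $g$ regular at the endpoints. The following are equivalent.*

1. *Some exact certificate covers $\mathcal M_d$.*
2. *One exact certificate covers all rank-$d$ MDPs, with $\iota=p$.*
3. *The distortion $g$ is locally in $B^{(d-1)/2}_{2,1}$.*

*For any law-invariant coherent $\rho$, statement 1 implies that every profile continuous on $(0,1)$ is locally in this space.*

Thus each additional mixture component costs half a derivative.

**Corollary 1.**

- *(a) For CVaR and EVaR at any level $\alpha\in(0,1)$, an exact certificate covers $\mathcal M_d$ if and only if $d\le3$.*
- *(b) For the proportional hazard and Wang measures, statement 2 holds at every rank.*

For CVaR, approximate closure is governed by the exponent
$$\nu=\max\{2(d-1)/3,\ d-2\}.$$
Let $D(\varepsilon)$ be the least dimension of a linear space of functions that uniformly approximates every backup of $\mathcal M_d$ within $\varepsilon$.

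**Theorem 2.** *For CVaR and all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-\nu}\le D(\varepsilon)\le C\varepsilon^{-\nu}\log^3(1/\varepsilon).$$
*The upper bound is attained by one space of functions of $p$ that works for all rank-$d$ MDPs.*

Exact closure is expensive even at the ranks where it is possible. Let $\Gamma_k(T,\lambda)=\frac12\sup\log\det(I+K/\lambda)$, where $K$ ranges over Gram matrices of at most $T$ points, with repetitions allowed.

**Corollary 2.** *For CVaR and $d\in\{2,3\}$, every fixed exact certificate covering $\mathcal M_d$ has $\Gamma_k(T,1+1/T)=\Omega(T^{(d-1)/3})$. Here the constant also depends on $R$.*

The first term in Theorem 1 of Lam et al. is at least of order $\Gamma_k\sqrt T$. For every admissible fixed kernel, it is therefore $\Omega(T^{5/6})$ on $\mathcal M_2$ and superlinear on $\mathcal M_3$.

We next allow arbitrary improvements to the algorithm and its analysis. Let $\mathfrak R(\mathsf c;T,N)$ be the minimax expected CVaR regret over two-action MDPs covered by $\mathsf c$, with any finite number of states. The best such guarantee among certificates covering our example is
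$$\mathfrak R_d^\star(T,N)=\inf_{\mathsf c\text{ covers }\mathcal M_d}\mathfrak R(\mathsf c;T,N).$$
The certificate may depend on $T$ and $N$.

**Theorem 3.** *For all $T\ge1$ and $0\le N\le\infty$,*
$$\mathfrak R_d^\star(T,N)\ge c\,T\max\big\{T^{-1/\nu},\ (T+N)^{-1/(\nu+2)}\big\}.$$
*For $d\ge5$,*
$$\mathfrak R_d^\star(T,\infty)=\Theta\big(T^{(d-3)/(d-2)}\big),$$
*and the upper bound is attained by a certificate that covers all rank-$d$ MDPs.*

Corollary 1 of Lam et al. uses $N=\tilde O(T)$ simulator calls. The table summarizes our CVaR results at that budget, omitting logarithms.

| Rank | Exact closure | Features for error $\varepsilon$ | Lower bound on $\mathfrak R_d^\star$ |
|---|---|---|---|
| $2$ | possible | $\varepsilon^{-2/3}$ | $T^{5/8}$ |
| $3$ | possible | $\varepsilon^{-4/3}$ | $T^{7/10}$ |
| $d\ge4$ | impossible | $\varepsilon^{-(d-2)}$ | $T^{1-1/d}$ |

These rates measure what is lost by describing the MDP through a kernel. A certificate that covers $\mathcal M_d$ must also cover hard MDPs, whereas rank-$d$ MDPs themselves are easy by standard methods.

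**Proposition 1.** *For CVaR and $1\le N\le\infty$, some learner has expected regret at most $C(1+T/\sqrt N)$ on every rank-$d$ MDP.*

**Remark 1.** Weakening closure to realizability of $Q^\star$ does not avoid the negative parts of Corollary 1 and Theorem 2, if the kernel is chosen without knowing the $\mu_{h,i}$. Those proofs use only the functions $g(w\cdot p)$ with $w\in[0,1]^d$, where $g$ is the Bernoulli profile. Each is $Q_1^\star$ in a two-step rank-$d$ MDP whose $i$-th component leads to reward $1$ with probability $w_i$, and to reward $0$ otherwise.

## 5 Conclusion

On low-rank MDPs, exact kernel closure is possible at every rank for the proportional hazard and Wang measures. It can fail from rank four for CVaR and EVaR. For CVaR, allowing an approximation error still leaves a polynomial loss in the regret guarantee. Removing this loss requires a hypothesis beyond closure, such as structure on the transitions.

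Theorem 3 concerns what the assumption implies, and does not bound the regret of a particular algorithm on a particular low-rank MDP. We have not proved that it is tight for finite simulator budgets.

## A Supporting Lemmas

For a real matrix $A$ on arbitrary index sets, let $\gamma_2(A)$ be the infimum of $\sup_\theta\|a_\theta\|\sup_x\|b_x\|$ over Hilbert space factorizations $A(\theta,x)=\langle a_\theta,b_x\rangle$. Equivalently, it is the infimal radius of an RKHS ball containing all rows, over kernels bounded by $1$. We use three standard facts.

- **(F1)** By direct sums, $\gamma_2$ is countably subadditive, in particular over blocks of rows or columns. By tensor products, it is submultiplicative under entrywise products.
- **(F2)** If the rows are functions on a fixed cube in $\mathbb R^m$ with uniformly bounded derivatives of orders $0,\dots,m$, then $\gamma_2\le C$. This is the Sobolev embedding.
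- **(F3)** The functions within $\varepsilon$ of an RKHS ball form a convex symmetric set. By weak compactness of the ball, this set is closed under pointwise limits.

**Lemma 1.** *Let $g$ be a profile and $s_0\in(0,1)$. For sufficiently small $\kappa>0$, put $G(s)=g(s_0+\kappa s)$. Then $x\mapsto1+G(u\cdot x+b)$ is a backup of $\mathcal M_d$ whenever $|u|\le1$ and $|b|\le n+2$.*

*Proof.* For $w\in[0,1]^d$, choose $V$ with law $w_iF_1+(1-w_i)F_0$ on slab $i$. Its backup is $1+g(w\cdot p(x))$. The map $w\mapsto w\cdot p(\cdot)$ is a linear bijection from $\mathbb R^d$ to the affine functions on $X$. It sends the interior point $s_0\mathbf 1$ of $[0,1]^d$ to the constant $s_0$. Hence every affine function sufficiently close to $s_0$ arises. ∎

Let $U=\{u\in\mathbb R^n:1/2\le|u|\le1\}$ and $\Theta=U\times[-n-1,n+1]$. Give $\Theta$ and $X$ their uniform probability measures. We view a matrix on $\Theta\times X$ as an integral operator, with operator, Hilbert–Schmidt, and trace norms, and write $\langle A,B\rangle=\iint AB$. For a function $\psi$ on $\mathbb R$, define
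$$[\psi]\big((u,b),x\big)=\psi(u\cdot x+b).$$

**Lemma 2.** *For real $\psi\in L^2(\mathbb R)$,*
$$\|[\psi]\|_{\rm op}^2\le C\sup_{r>0}r^{-n}\int_{r\le|\omega|\le2r}|\hat\psi(\omega)|^2d\omega.$$
*If $f\psi$ is integrable and supported in $[-1,1]$, then $\langle[f],[\psi]\rangle=(2n+2)^{-1}\int f\psi$.*

*Proof.* Extend $v\in L^2(X)$ by zero. The Fourier transform of $b\mapsto\int\psi(u\cdot x+b)v(x)dx$ is $\hat\psi(\omega)\hat v(-\omega u)$. Plancherel's theorem and the substitution $\xi=-\omega u$ give
$$\|[\psi]v\|^2\le C\int_U\!\int|\hat\psi(\omega)|^2|\hat v(-\omega u)|^2d\omega\,du=C\int|\hat v(\xi)|^2\int_{|\xi|\le|\omega|\le2|\xi|}\frac{|\hat\psi(\omega)|^2}{|\omega|^n}d\omega\,d\xi.$$
This proves the first claim. For the second, integrate over $b$ first and use $|u\cdot x|\le n$. ∎

**Discretization.** Kernels need not be measurable, so we pass to step matrices. Given a continuous matrix on $\Theta\times X$, partition both sets into finitely many small cells, and replace each index by a representative of its cell. This changes the matrix by an arbitrarily small uniform error and does not increase $\gamma_2$. A step matrix satisfies $\|A\|_{\rm tr}\le\gamma_2(A)$, because a factorization expresses it as a product of two Hilbert–Schmidt operators. Trace duality and passage to the limit give, for continuous $A$,
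$$|\langle A,[\psi]\rangle|\le\gamma_2(A)\,\|[\psi]\|_{\rm op}.\tag{2}$$

For the upper bounds, let $\|f\|_*$ denote $\gamma_2$ of the matrix $f(w\cdot p)$ on $[0,1]^d\times\Delta_d$.

**Lemma 3.** *Suppose $f\in L^2(\mathbb R)$ has frequencies in $[-2^j,2^j]$, where $j\ge0$. Then $\|f\|_*\le C2^{jn/2}\|f\|_2$ if $n\ge2$. If $n=1$, the bound holds with an extra factor $j+1$.*

*Proof.* Write $w\cdot p=u\cdot y+b$, where $y=(p_1,\dots,p_n)$ and $|u|\le\sqrt n$. For $0\le i<j$, let block $i$ contain the rows with $2^{-i-1}<|u|/\sqrt n\le2^{-i}$. Block $j$ contains the remaining rows.

Fix a real Schwartz function $\eta$ on $\mathbb R^n$ with frequencies in the unit ball and $\eta\ge1$ on $[0,1]^n$. For a row in block $i$, the function $F(y)=\eta(y)f(u\cdot y+b)$ has frequencies in a ball of radius $C2^{j-i}$, and
$$\|F\|_2^2\le C2^i\|f\|_2^2.$$
For $i<j$, this follows by integrating first over hyperplanes orthogonal to $u$. For $i=j$, it follows from $\|f\|_\infty\le C2^{j/2}\|f\|_2$.

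On the $L^2$ functions with frequencies in that ball, point evaluation has norm at most $C2^{(j-i)n/2}$. Dividing by $\eta(y)$ shows that block $i$ has $\gamma_2\le C2^{jn/2}2^{-i(n-1)/2}\|f\|_2$. Now sum over the blocks. ∎

## B Exact Closure

### B.1 Proof of Theorem 1

Statement 2 clearly implies statement 1.

**Step 1: Necessity.** Suppose $(k,R,0)$ covers $\mathcal M_d$. Take a profile continuous on $(0,1)$, a point $s_0$, and $G$ from Lemma 1. Subtracting the backup of $V=0$ gives $\gamma_2([G])\le2R$.

Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Put $f=\chi G$. By (F1) and (F2), $\gamma_2([f])\le CR$. Define
$$\psi=\sum_{j=1}^J2^{jn/2}f_j/\|f_j\|_2,$$
omitting zero terms. Each annulus in Lemma 2 meets at most three dyadic bands, so $\|[\psi]\|_{\rm op}\le C$ uniformly in $J$. By (2),
$$\sum_{j=1}^J2^{jn/2}\|f_j\|_2=\int f\psi\le CR.$$
Letting $J\to\infty$ proves the last assertion of the theorem. In particular, statement 1 implies statement 3.

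**Step 2: The interior.** Assume statement 3. We will show that $\|g\|_*<\infty$. Take a smooth partition $1=\chi_0+\chi_*+\chi_1$ on $[0,1]$, with $\chi_*$ supported inside $(0,1)$ and $\chi_0,\chi_1$ supported in the regular neighborhoods of $0$ and $1$.

A further finite partition of unity shows that $f=\chi_*g\in B^{n/2}_{2,1}$. The series $\sum_jf_j$ converges uniformly, so Lemma 3 gives $\|f\|_*<\infty$ when $n\ge2$. When $n=1$, convexity of $g$ makes $f$ Lipschitz. Then $\|f_j\|_2\le C2^{-j}$, which absorbs the factor $j+1$.

**Step 3: The endpoints.** By regularity, a dyadic partition of unity gives
$$\chi_0(s)g(s)=\sum_{i\ge0}2^{-i\gamma}\zeta_i(2^is),$$
where the $\zeta_i$ are supported in $[1/2,2]$ and have uniformly bounded derivatives of each order.

Fix $i$. Split the columns into at most $(i+1)^d$ boxes by writing $p_l=2^{-m_l}y_l$, with $m_l\in\{0,\dots,i\}$. Here $y_l\in(1/2,1]$ if $m_l<i$, and $y_l\in[0,1]$ if $m_l=i$. On a box, a row of $\zeta_i(2^iw\cdot p)$ equals $\zeta_i(\sum_lc_ly_l)$, where $c_l=2^{i-m_l}w_l$.

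If some $c_l>4$, then $m_l<i$ and the row vanishes on the box. The other rows satisfy (F2) uniformly. Hence
$$\|\chi_0g\|_*\le C\sum_i2^{-i\gamma}(i+1)^d<\infty.$$
Since $1-w\cdot p=(\mathbf 1-w)\cdot p$, the same argument applies to $\chi_1(1-g)$. Also $\|\chi_1\|_*<\infty$ by (F2). Thus $\|g\|_*<\infty$.

**Step 4: All backups.** By (1), a backup of a rank-$d$ MDP has the form
$$p\cdot\vartheta_h+\int_0^Hg(w_t\cdot p)\,dt,\qquad(w_t)_i=\mu_{h,i}(V>t).\tag{3}$$
The integrand is monotone in $t$, so its Riemann sums converge pointwise. By (F3), all these integrals lie in one RKHS ball. Adding the linear kernel and rescaling proves statement 2. ∎

### B.2 Proof of Corollary 1

**Failure for $d\ge4$.** If $f\in B^{n/2}_{2,1}$ with $n\ge3$, Cauchy–Schwarz on each band gives $\int|\omega||\hat f|<\infty$. Since $\int_0^\infty(1-\cos\omega t)t^{-2}dt=\pi|\omega|/2$, Fourier inversion yields
$$\int_0^\infty\frac{|f(s_0+t)-2f(s_0)+f(s_0-t)|}{t^2}\,dt<\infty.\tag{4}$$
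Take the Bernoulli profile $g$ and $s_0=1-\alpha$. For CVaR, the numerator is $t/\alpha$ for small $t$, so (4) fails.

For EVaR, $g(s)=\min\{q:\mathrm{kl}(q\|s)\le\log(1/\alpha)\}$, where $\mathrm{kl}$ is the binary relative entropy. This function is convex and vanishes for $s\le s_0$. Let $q=g(s_0+t)$ with $0<t\le\alpha/2$. Binary entropy is at most $q\log(e/q)$, so
$$\log\frac1\alpha\ge(1-q)\log\frac1{\alpha-t}-q\log\frac eq\ge\log\frac1\alpha+t-q\log\frac{2e}{\alpha q}.$$
Thus $q\ge ct/\log(1/t)$ for small $t$, and (4) fails again. In both cases, Theorem 1 rules out an exact certificate.

**Existence for $d\le3$.** The CVaR distortion is regular at the endpoints. Extend it to a continuous, compactly supported, piecewise linear function on $\mathbb R$. Then $|\hat g(\omega)|\le C/(1+\omega^2)$, so
$$\|g_j\|_2\le C2^{-3j/2},\qquad\|g_j\|_\infty\le C2^{-j}.\tag{5}$$
Theorem 1 therefore applies when $n\le2$.

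For EVaR, note that $p(x)\in\Delta_d$ on $[-2,2]^n$. By joint convexity of relative entropy, every backup $f$ extends to a convex function on this cube with values in $[0,H+1]$. These functions are uniformly Lipschitz on $[-7/4,7/4]^n$.

Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $X$ and supported in $(-3/2,3/2)^n$. Write $\nabla_y^2f(x)=f(x+y)-2f(x)+f(x-y)$. For small $y$,
$$0\le\chi\nabla_y^2f\le C|y|,\qquad\int\chi\nabla_y^2f=\int f\,\nabla_y^2\chi\le C|y|^2.$$
Since $\nabla_y^2(\chi f)=\chi\nabla_y^2f+O(|y|^2)$, we obtain $\|\nabla_y^2(\chi f)\|_2\le C|y|^{3/2}$. By the difference characterization of Sobolev spaces, the functions $\chi f$ are bounded in $W^{5/4,2}(\mathbb R^n)$. For $n\le2$, this is an RKHS with a bounded kernel.

**Part (b).** Both distortions are smooth on $(0,1)$, so only endpoint regularity needs checking. It is immediate for proportional hazard.

For Wang, put $y=\Phi^{-1}(s)$. Then $g'(s)=e^{\lambda y-\lambda^2/2}=s^{o(1)}$ as $s\to0$. Moreover, $s\,\partial_s=m(y)\,\partial_y$, where $m(y)=\int_0^\infty e^{yt-t^2/2}dt$. Each derivative of $m$ is bounded on $y\le0$, so $(s\,\partial_s)^lg'=O(g')$. This gives regularity at $0$ with $\gamma=1/2$. Replacing $\lambda$ by $-\lambda$ handles the other endpoint. ∎

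## C Approximate Closure

From now on, $\rho$ is CVaR. Suppose $(k,R,\varepsilon)$ covers $\mathcal M_d$, and put $\varphi(x)=k(\iota(x),\cdot)$. Let $\mathcal B$ consist of the functions $\langle v,\varphi(\cdot)\rangle$ on $X$ with $\|v\|\le R$. Let $\mathcal K$ consist of the functions within $\varepsilon$ of $\mathcal B$. We write $e_1$ for the first coordinate vector.

### C.1 Every Certificate Shatters Many States

**Lemma 4.** *For every $0<\delta\le c$, there are at least $c\delta^{-\nu}$ states such that every assignment of values $\pm\delta$ to them extends to a member of $\mathcal K$ vanishing at $0$ and $e_1$. If $\delta>\varepsilon$, the extension can be taken in $\mathcal B$.*

*Proof.* If $\delta\le\varepsilon$, choose any states other than $0,e_1$ and extend by zero. Assume now that $\delta>\varepsilon$.

**Step 1: Isolating the corner.** Lemma 1 with $s_0=1-\alpha$ gives $G(s)=\kappa s_+/\alpha$. For $0<\ell\le1$, put
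$$\Lambda_\ell(s)=(1-|s|/\ell)_+=\frac\alpha{\kappa\ell}\big(G(s+\ell)-2G(s)+G(s-\ell)\big).$$
Each row of $[\Lambda_\ell]$ is thus a combination of three backups. Discretization gives a step matrix $A(\theta,x)=\langle a_\theta,\varphi(\bar x)\rangle$, where $\bar x$ is the representative of $x$, such that
$$\|a_\theta\|\le CR/\ell,\qquad\|A-[\Lambda_\ell]\|_\infty\le C\delta/\ell.$$
In particular, $\|A\|_{\rm HS}\le C(\sqrt\ell+\delta/\ell)$.

Fix a smooth $\psi$ supported in $[-1,1]$, with vanishing moments of orders $0,\dots,n$ and $\int\Lambda_1\psi=1$. It exists because $\Lambda_1$ is not a polynomial on $(-1,1)$. For $\psi_\ell=\psi(\cdot/\ell)$, Lemma 2 and scaling give
$$\|[\psi_\ell]\|_{\rm op}\le C\ell^{(n+1)/2},\qquad\langle A,[\psi_\ell]\rangle\ge\frac{\ell-C\delta}{2n+2}.$$
Consequently, for a sufficiently large constant $C_0$,
$$\|A\|_{\rm tr}\ge c\,\ell^{-(n-1)/2}\qquad\text{whenever }\ell\ge C_0\delta.\tag{6}$$

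**Step 2: Distance from subspaces.** For an integer $M\ge1$, put $L=2\delta\sqrt M/R$. Suppose that some subspace of dimension at most $M+1$ is within distance $L$ of every $\varphi(\bar x)$.

Projecting onto it writes $A$ as a matrix of rank at most $M+1$ plus a matrix $A'$ with $\|A'\|_{\rm tr}\le CRL/\ell$. The first $M+1$ singular values of $A$ sum to at most $\sqrt{M+1}\,\|A\|_{\rm HS}$, and the others sum to at most $\|A'\|_{\rm tr}$. Hence
$$\|A\|_{\rm tr}\le C\sqrt M\,(\sqrt\ell+\delta/\ell).\tag{7}$$

Choose $\ell=\delta^{2/3}$ if $n\le3$, and $\ell=C_0\delta$ otherwise. Then (6) and (7) give $M\ge c\delta^{-2n/3}$ and $M\ge c\delta^{-(n-1)}$, respectively. In both cases $M\ge c_1\delta^{-\nu}$. We now fix $M=\lfloor c_1\delta^{-\nu}/2\rfloor$, so that no such subspace exists.

**Step 3: Shattering.** Let $\Pi$ project onto the orthogonal complement of $\varphi(0)$ and $\varphi(e_1)$. Choose representatives $x_1,\dots,x_M$ maximizing the volume spanned by the vectors $\Pi\varphi(x_i)$. By Step 2, this volume is positive. Each vector is farther than $L$ from the span of the others, since otherwise Step 2 would supply a replacement of larger volume.

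The dual basis $v_1,\dots,v_M$ in their span therefore satisfies $\|v_i\|<1/L$ and $\langle v_i,\varphi(x_j)\rangle=\mathbf 1\{i=j\}$. It is also orthogonal to $\varphi(0)$ and $\varphi(e_1)$. For uniform random signs $\sigma_i$,
$$\mathbb E\Big\|\delta\sum_i\sigma_iv_i\Big\|^2\le\delta^2M/L^2=R^2/4.$$
So at least three quarters of all sign patterns are realized in $\mathcal B$ by functions vanishing at $0$ and $e_1$. By the Sauer–Shelah lemma, a family of more than $2^{M-1}$ patterns shatters at least $M/2$ coordinates. ∎

### C.2 Proof of Theorem 2

**Lower bound.** Take a $D$-dimensional approximating space. The approximants are uniformly bounded, so we may pass to its subspace of bounded functions. By equivalence of norms in finite dimensions, this yields a certificate with error $\varepsilon$ and a kernel of rank at most $D$. Lemma 4 with $\delta=2\varepsilon$ gives $c\varepsilon^{-\nu}$ linearly independent point evaluations. Hence $D\ge c\varepsilon^{-\nu}$.

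**Upper bound.** We keep the low frequencies and compress the high ones, as in Kashin (1977). The compression is the random projection argument of Lee & Shraibman (2009).

Choose $2^J\asymp1/\varepsilon$. By (5), discarding the bands $j>J$ costs $C\varepsilon$. Choose $2^I\asymp\varepsilon^{-2/3}$ if $n\le2$, and $I=-1$ otherwise.

If $n\le2$, Bernstein's inequality bounds the $l$-th derivative of $\sum_{j\le I}g_j$ by $C2^{Il}$. Its Taylor polynomial of degree $C2^I$ is therefore within $\varepsilon$ on $[0,1]$. Composed with $w\cdot p$, this polynomial lies in a space of dimension $C2^{In}\le C\varepsilon^{-\nu}$ that does not depend on $w$.

For every $n$, Lemma 3 and (5) give
$$\Big\|\sum_{I<j\le J}g_j\Big\|_*\le B:=C\varepsilon^{1-\nu/2}\log(1/\varepsilon).$$
Restrict a factorization to $\varepsilon$-nets of $[0,1]^d$ and $\Delta_d$, which have size polynomial in $1/\varepsilon$. The Johnson–Lindenstrauss lemma preserves all its inner products within $\varepsilon$ in dimension
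$$CB^2\varepsilon^{-2}\log(1/\varepsilon)\le C\varepsilon^{-\nu}\log^3(1/\varepsilon).$$

Extend all features from the net by taking a nearest net point. Since $g$ is Lipschitz, their span approximates every $g(w\cdot p)$ within $C\varepsilon$. Add the $d$ linear features, apply (3) and (F3), and rescale $\varepsilon$. ∎

### C.3 Proof of Corollary 2

For large $T$, apply Lemma 4 with $\delta=T^{-1/2}$. Keep $M\asymp T^{\nu/2}$ of the states, so that $M\le T$, and let $K$ be their Gram matrix. Every sign vector $\sigma$ satisfies $\delta^2\sigma^\top K^{-1}\sigma\le R^2$. Averaging over $\sigma$ gives $\operatorname{tr}K^{-1}\le R^2T$.

At least half of the eigenvalues of $K$ are therefore at least $M/(2R^2T)$. Repeating each state $\lfloor T/M\rfloor$ times gives
$$\Gamma_k(T,1+1/T)\ge\frac M4\log\Big(1+\frac1{8R^2}\Big).\qquad∎$$

## D Regret Bounds

We will use the inequality $|\rho(Y)-\rho(Z)|\le\mathbb E|Y-Z|/\alpha$ for CVaR. By backward induction, any deterministic policy and any two bounded reward functions satisfy
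$$|V^\pi_r-V^\pi_{r'}|\le\alpha^{-(H-1)}\,\mathbb E_\pi\sum_h|r_h-r'_h|(x_h,a_h).\tag{8}$$

### D.1 Proof of Theorem 3: Lower Bound

**Step 1: Setup.** Fix a certificate covering $\mathcal M_d$. The convex symmetric set $\mathcal K$ contains the constant $H+1$, which is the backup of $V=H$. With $\beta=1/(2H+2)$, it follows that
$$b+\beta'f\in\mathcal K\qquad\text{for }f\in\mathcal K,\quad|b|\le H+\tfrac12,\quad|\beta'|\le\beta.\tag{9}$$

Put $\delta=c_0\max\{T^{-1/\nu},(T+N)^{-1/(\nu+2)}\}$ for a small constant $c_0$. Lemma 4 supplies $2M$ shattered states, with $M\ge c\delta^{-\nu}$.

We construct MDPs with states $1,\dots,M,\oplus,\ominus$ and actions $\pm1$. Let $\jmath$ send the $2M$ pairs $(i,a)$ to distinct shattered states, the pairs at $\oplus$ to $e_1$, and the pairs at $\ominus$ to $0$. Use the labeling $\iota\circ\jmath$. Such an MDP is covered whenever all its backups lie in $\mathcal K\circ\jmath$.

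Draw $\sigma$ uniformly from $\{\pm1\}^M$. Set $s(i,a)=\sigma_ia$, and $s=0$ at $\oplus$ and $\ominus$. By Lemma 4, $\delta s\in\mathcal K\circ\jmath$. Below, all unspecified rewards are zero and all unspecified transitions lead to $\ominus$.

**Step 2: The case $M\ge T$.** Set $r_1=1/2+\beta\delta s$. By (9), this MDP is covered. Start episode $t$ at state $t$. Neither the transitions nor the earlier episodes reveal $\sigma_t$, so the expected regret is $\beta\delta T$.

**Step 3: The case $M<T$.** For small $c_0$, this case forces $N<\infty$ and $\delta=c_0(T+N)^{-1/(\nu+2)}$. Fix $q_0\in(\max\{\alpha,1-\alpha\},1)$. At step 1, move to $\oplus$ with probability
$$q=q_0+\alpha\beta\delta s/H,$$
and to $\ominus$ otherwise. Set $r_2(z)=\beta G(\jmath(z)\cdot e_1)$, with $G$ as in Lemma 4. This reward is $\beta\kappa/\alpha$ at $\oplus$ and $0$ at $\ominus$.

At step 2, the backups lie in $\mathcal K\circ\jmath$ by (9) and Lemma 1. At step 1, $q$ stays in $(\max\{\alpha,1-\alpha\},1)$ for small $c_0$. If $V(\oplus)<V(\ominus)$, the backup is the constant $V(\oplus)$. Otherwise it is
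$$V(\ominus)+\big(V(\oplus)-V(\ominus)\big)\frac{q-1+\alpha}\alpha.$$
In either case it has the form $b+\beta'\delta s$, with $b\in[0,H]$ and $|\beta'|\le\beta$. Hence this MDP is covered as well.

At each state $i$, the wrong action loses at least $c\delta$. Let the initial states cycle through $1,\dots,M$, so that each occurs at least $T/(2M)$ times.

Let $d_i$ be the total variation distance between the laws of the full interaction under $\sigma$ and under $\sigma$ with sign $i$ flipped, averaged over $\sigma$. These laws differ only through step-1 transitions sampled at state $i$, whether real or simulated. Each such sample contributes at most $C\delta^2$ to the relative entropy, and there are at most $T+N$ step-1 samples in total. The chain rule, Pinsker's inequality, and Jensen's inequality give, for small $c_0$,
$$\frac1M\sum_id_i\le\sqrt{C\delta^2(T+N)/M}\le\frac12.$$

In an episode starting at $i$, the wrong action has probability at least $(1-d_i)/2$. The expected regret is therefore at least $c\delta T$. ∎

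### D.2 Proof of Theorem 3: Upper Bound

**Step 1: The certificate.** Let $d\ge5$. Truncate $g$ at band $J$, and apply Lemma 3, (5), and (3). This gives a certificate covering all rank-$d$ MDPs, with
$$\varepsilon=C2^{-J},\qquad R=C2^{J(d-4)/2}.$$
It suffices to achieve regret $C(R\sqrt T+\varepsilon T)$ and then choose $2^J\asymp T^{1/(d-2)}$.

**Step 2: Learning rewards.** Since $r_h=\mathbb T_h0$, it is within $\varepsilon$ of $f_h\circ\iota$ for some $\|f_h\|\le R$. We use online gradient descent, analyzed as in Cesa-Bianchi et al. (1996).

Start from $\hat f_h=0$. After observing the error $e=r_h(z)-\hat f_h(\iota(z))$, add $e\,k(\iota(z),\cdot)$ to $\hat f_h$. The change in $\|\hat f_h-f_h\|^2$ is at most
$$-e^2+2|e|\varepsilon\le-e^2/2+2\varepsilon^2.$$
Thus, at each step $h$, the squared errors over all episodes sum to at most $2R^2+4\varepsilon^2T$.

**Step 3: Exploration.** We apply inverse-gap weighting (Abe & Long, 1999) to trajectories, in its log-barrier form (Foster et al., 2020). Fix an episode and its initial state.

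For a feasible trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$, let $W(\tau)$ be the product of its transition probabilities. Then $\sum_\tau W(\tau)=2^H$, and each deterministic Markov policy has a trajectory law $P_\pi\le W$. Let $\hat V^\pi$ be its value under the estimated rewards. For a distribution $q$ over these policies, write $P_q,V^q,\hat V^q$ for the averages under $q$.

Draw the episode's policy from the $q$ that maximizes
$$\hat V^q+\eta\sum_\tau W(\tau)\log P_q(\tau).$$
Differentiating toward an optimal policy $\pi^\star$ gives
$$\hat V^{\pi^\star}-\hat V^q\le\eta2^H-\eta\sum_\tau WP_{\pi^\star}/P_q.$$

Let $E(\tau)$ be $\alpha^{-(H-1)}$ times the sum of the absolute reward errors along $\tau$. By (8) and the inequality of arithmetic and geometric means,
$$V^{\pi^\star}-\hat V^{\pi^\star}\le\eta\sum_\tau\frac{P_{\pi^\star}^2}{P_q}+\frac{\mathbb E_qE^2}{4\eta},\qquad\hat V^q-V^q\le\eta+\frac{\mathbb E_qE^2}{4\eta}.$$
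Adding the three inequalities bounds the episode's expected regret by $\eta(2^H+1)+\mathbb E_qE^2/(2\eta)$.

By Step 2, the total expected regret is at most $C\eta T+C(R^2+\varepsilon^2T)/\eta$. Optimizing over $\eta$ completes the proof. ∎

### D.3 Proof of Proposition 1

Define $\bar r_h(z)=r_h(z)$ if $p(z)$ lies in the span of the features already visited at step $h$, and $\bar r_h(z)=1$ otherwise. The learner can compute $\bar r$, which dominates $r$ and changes at most $dH$ times.

Every visit with $\bar r_h\ne r_h$ enlarges a span. By monotonicity and (8), the expected regret is therefore at most $dH\alpha^{-(H-1)}$ plus the total suboptimality of the chosen deterministic policies under $\bar r$. If $N=\infty$, exact planning makes the second term zero.

For finite $N$, choose at most $d$ pairs whose features express every $p(z)$ with coefficients of magnitude at most $2$. Any basis with at least half the maximal volume has this property. Initially, and after each change of $\bar r$, draw $m=\lfloor N/(dH(dH+1))\rfloor$ fresh samples at each chosen pair and step. If $m=0$, the claimed bound is trivial.

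Run backward induction. Estimate $\mathbb P_h(\hat V_{h+1}>t\mid z)$ by the corresponding linear combination of empirical frequencies, substitute it into (1), add $\bar r_h$, and clip to $[0,H-h+1]$.

The step-$h$ samples are independent of $\hat V_{h+1}$, and $s\mapsto(s-1+\alpha)_+/\alpha$ is Lipschitz on $\mathbb R$. Hence each backup has expected uniform error at most $C/\sqrt m$. The greedy policy loses at most twice the sum of these errors. Each of the at most $dH+1$ policies is used for at most $T$ episodes, so planning contributes at most $CT/\sqrt N$. ∎
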